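# How Many Sign Vectors Does Non-Smooth Non-Convex Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based methods build their iterates from vectors in $\{\pm1\}^d$. For non-smooth non-convex objectives, a recent method finds a $(\delta,\epsilon)$-stationary point with $O(d\epsilon^{-3}\delta^{-1})$ sign vectors, whereas $O(\epsilon^{-3}\delta^{-1})$ gradients suffice. We show that the optimal overhead in high dimension is $\Lambda_d=\log d/\log\log d$. First, we prove that $(\omega+o(1))\Lambda_d$ sign vectors are necessary and sufficient to capture a fraction $\omega$ of the squared norm of every vector. Second, we use this to find stationary points with $O(\Lambda_d\epsilon^{-3}\delta^{-1})$ sign vectors, at the query complexity of uncompressed methods. Third, we prove a matching lower bound for all randomized sign-based methods. It holds even if the method makes arbitrarily many exact gradient queries and chooses its signs by any rule, so no sign-based method is dimension-free. Both bounds extend to distributed optimization with bidirectional compression.

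## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[f(x;\xi)],\tag{1}$$

where $f$ is Lipschitz but need not be smooth or convex. The online-to-non-convex (O2NC) conversion finds a $(\delta,\epsilon)$-stationary point with $O(\epsilon^{-3}\delta^{-1})$ stochastic gradients (Cutkosky et al., 2023). For zero-respecting algorithms this is optimal even with exact gradients (Kornowski, 2026).

Anonymous (2027) combines O2NC with the scaled sign compressor. The resulting method, C-O2NC, uses $O(d\epsilon^{-3}\delta^{-1})$ sign vectors. Its zeroth-order and distributed variants compress each gradient estimate $d$ times in succession. In each case, $d$ sign vectors do the work of one gradient.

These methods share a constraint with SignSGD and Lion: every iterate is a linear combination of the sign vectors produced so far. We ask what this constraint costs. *If the signs and their coefficients are chosen in the best possible way, how many sign vectors is one gradient worth?*

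Binary expansion shows that $O(\log d)$ are enough. One might hope for a constant, because a method can carry its errors forward, reuse old sign vectors, and tolerate inaccurate gradients. The answer is $\Theta(\Lambda_d)$.

- **Approximation (Theorem 1).** A compressor of quality $\omega$ can be built from $(\omega+o(1))\Lambda_d$ sign vectors, and the leading constant is optimal.
- **Upper bound (Theorem 2).** A stationary point can be found with $O(\Lambda_d\epsilon^{-3}\delta^{-1})$ sign vectors, from gradients or from function values.
- **Lower bound (Theorem 3).** In polynomially large dimension, every sign-based method needs $\Omega(\Lambda_d\epsilon^{-3}\delta^{-1})$ sign vectors.

The lower bound is our main result. It does not follow from the hardness of approximating one vector, since the cost might be amortized over a long run. To rule this out, we encode each variable of a chain-like function as a multi-scale vector on hidden coordinates. The objective reads each variable through a nonlinear decoder that vanishes on all short combinations of sign vectors. Each link of the chain then requires $\Omega(\Lambda_d)$ *new* sign vectors.

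## 2 Related Work

Seide et al. (2014) introduce one-bit gradients with error feedback. Bernstein et al. (2018) analyze SignSGD, Karimireddy et al. (2019) analyze EF-SignSGD, and Chen et al. (2023) propose Lion. Tao et al. (2026) prove a lower bound for SignSGD itself on smooth problems.

For non-smooth non-convex problems, Anonymous (2027) is the closest work. Yu et al. (2026) analyze a stochastic sign method under coordinate-wise Lipschitz bounds, with an $\ell_1/\ell_\infty$ notion of stationarity. Our setting is Euclidean, and our lower bound covers a whole class of methods.

Applying the scaled sign compressor to its own residual $R$ times leaves relative squared error at most $(1-1/d)^R$ (Guo et al., 2017; Huang et al., 2022). This bound motivates the choice $R=d$ in Anonymous (2027). Constant relative error is attainable with $O(d)$ *bits* by variable-length coding or random rotations (Alistarh et al., 2017; Suresh et al., 2017), but those decoders do not stay in the span of the transmitted sign vectors.

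Appendix A credits the techniques on which our proofs build.

## 3 Technical Background

**Notation.** Norms are Euclidean and $\log$ has base 2. The dimension $d$ exceeds an absolute constant. We write $\mathrm{clip}_a$ for the projection onto $[-a,a]$. For $\lambda\in\mathbb R^R$, let

$$V(\lambda)=\{\langle a,\lambda\rangle:a\in\{\pm1\}^R\}.$$

In any dimension, $\Sigma_R$ denotes the set of linear combinations of $R$ sign vectors. Equivalently, $x\in\Sigma_R$ if all coordinates of $x$ lie in $V(\lambda)$ for some $\lambda\in\mathbb R^R$. The set $\Sigma_{R,q}$ consists of vectors that agree with an element of $\Sigma_R$ outside at most $q$ coordinates.

**Assumption 1.** The initial point is $0$, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz, with $\mathbb E[L(\xi)^2]\le G^2$.

**Definition 1** (Goldstein, 1977; Zhang et al., 2020). Let $\|\nabla f(x)\|_\delta$ be the least norm of a convex combination of Clarke subgradients at points within distance $\delta$ of $x$. The point $x$ is $(\delta,\epsilon)$-stationary if $\|\nabla f(x)\|_\delta\le\epsilon$.

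**Definition 2.** A *sign-based method with budget $N$* first draws a subspace $U_0$ of dimension at most $N$, independently of $f$. It then selects $s_1,\dots,s_N\in\{\pm1\}^d$ one at a time. After $t$ selections, it may query the oracle anywhere in

$$U_t=U_0+\mathrm{span}(s_1,\dots,s_t).$$

Its output lies in $U_N$. The number of queries is fixed in advance but may be arbitrarily large. All choices are arbitrary measurable functions of a random seed and the previous answers.

The subspace $U_0$ accommodates random perturbations. The class contains C-O2NC with its Euclidean-ball domain, SignSGD with or without momentum, EF-SignSGD, and Lion. Allowing $\mathrm{sign}(0)=0$ changes budgets by at most a factor of two, since a ternary vector is the average of two sign vectors.

## 4 Main Results

### 4.1 Optimal Sign Compression

Let $R^*(d,\omega)$ be the least $R$ such that every $x\in\mathbb R^d$ has some $z\in\Sigma_R$ with $\|x-z\|^2\le(1-\omega)\|x\|^2$.

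**Theorem 1.** *As $d\to\infty$, the following hold.*

*(a) For each fixed $\omega\in(0,1)$, $R^*(d,\omega)=(\omega+o(1))\Lambda_d$.*

*(b) There is a randomized map $Q:\mathbb R^d\to\Sigma_R$, with $R=(1+o(1))\Lambda_d$, such that $\mathbb E[Q(x)]=x$ and $\mathbb E\|Q(x)\|^2\le(1+o(1))\|x\|^2$ for all $x$.*

**Remark 1.** The coefficients in (b) are $\|x\|$ times numbers that depend only on $d$. A message therefore consists of $R$ sign vectors and one scalar.

### 4.2 First-Order and Zeroth-Order Optimization

Let $f_\rho(x)=\mathbb E[f(x+\rho z)]$, with $z$ uniform in the unit ball. In the first-order setting, we estimate $\nabla f_\rho(x)$ by $\nabla f(x+\rho z;\xi)$. In the zeroth-order setting, we average $d$ independent copies of

$$\frac d{2\rho}\big(f(x+\rho z;\xi)-f(x-\rho z;\xi)\big)z,\tag{2}$$

with $z$ uniform on the unit sphere.

**Algorithm 1** O2NC with the compressor $Q$

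1. Set $h=0$.
2. For each of $K$ epochs, set $w=0$ and repeat $T$ times:
   - Draw $r$ uniformly from $[0,1]$ and form an estimate $g$ at $h+rw$.
   - Set $h\leftarrow h+w$ and $\hat g=Q(g)$.
   - Replace $w$ by the projection of $w-\eta\hat g$ onto the ball $\{\|w\|\le D\}$.
3. Return the value of $h$ at the start of a uniformly random epoch.

**Theorem 2.** *Under Assumptions 1 and 2, let $\epsilon\le\min\{G,\Delta/\delta\}$. Set*

$$\hat G=13G,\quad \rho=\min\{\tfrac\delta2,\tfrac\Delta G\},\quad K=\lceil\tfrac{8\Delta}{\delta\epsilon}\rceil,\quad T=\lceil\tfrac{16\hat G^2}{\epsilon^2}\rceil,\quad D=\tfrac\delta{2T},\quad \eta=\tfrac D{\hat G\sqrt T}.$$

*Algorithm 1 returns $x$ with $\mathbb E\|\nabla f(x)\|_\delta\le\epsilon$ using $O(\Lambda_dG^2\Delta\epsilon^{-3}\delta^{-1})$ sign vectors. It makes $O(G^2\Delta\epsilon^{-3}\delta^{-1})$ gradient queries, or $O(dG^2\Delta\epsilon^{-3}\delta^{-1})$ function queries.*

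**Remark 2.** The first-order version satisfies Definition 2. Its perturbations can be drawn in advance and placed in $U_0$, and the projection only rescales a vector.

### 4.3 A Matching Lower Bound

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$\epsilon\le c\min\{G,\ \Delta/\delta,\ G^2\delta/\Delta\},\qquad d\ge(G/\epsilon)^C.$$

*For every sign-based method with budget at most*

$$c\,\frac{\log d}{\log\log d}\cdot\frac{G^2\Delta}{\epsilon^3\delta},$$

*there is a $G$-Lipschitz $C^\infty$ function $f$ satisfying Assumption 1 on which the output obeys $\|\nabla f(x)\|_\delta>2\epsilon$ with probability at least $1-d^{-1/2}$. This holds even if the oracle returns the exact value and all derivatives of $f$.*

**Remark 3.** In this regime, Theorems 2 and 3 match in all five parameters. The condition on $\epsilon$ has the same form as in Kornowski (2026). Some condition on $d$ is necessary, because $d$ sign vectors span $\mathbb R^d$.

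## 5 Extension to Distributed Optimization

Let $f=\frac1n\sum_{i=1}^nf^i$, where worker $i$ has an oracle for $f^i$. The workers run Algorithm 1 and share the seed for $r$, as in Anonymous (2027). Worker $i$ sends $Q(g^i)$, and the server broadcasts $\hat g=Q(\frac1n\sum_iQ(g^i))$.

**Theorem 4.** *Suppose that $f$ satisfies Assumption 1 and each $f^i$ satisfies Assumption 2. Then the guarantees of Theorem 2 hold per worker and in each direction of communication.*

*Conversely, consider any protocol whose queries and output obey Definition 2 with respect to the broadcast sign vectors. Theorem 3 bounds the number of these vectors for every $n$, even if the uplink is uncompressed.*

## 6 Conclusion

In high-dimensional non-smooth non-convex optimization, one gradient is worth $\Theta(\log d/\log\log d)$ sign vectors. A suitable choice of coefficients attains this rate. Error feedback, momentum and additional queries cannot improve it.

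## References

- Alistarh, Grubic, Li, Tomioka, Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- Anonymous. Non-smooth non-convex stochastic optimization: Sign-based methods and beyond. Submitted to ICLR, 2027.
- Bernstein, Wang, Azizzadenesheli, Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.
- Cutkosky, Mehta, Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- Erdős, Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 1963.
- Goemans, Gupta, Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. IPCO, 2017.
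- Goldstein. Optimization of Lipschitz continuous functions. Math. Program., 1977.
- Guo, Yao, Zhao, Chen. Network sketching: Exploiting binary structure in deep CNNs. CVPR, 2017.
- Hadzhi-Manich. On longest geometrically increasing sequences. Research Science Institute report, 2023.
- Håstad. On the size of weights for threshold gates. SIAM J. Discrete Math., 1994.
- Huang, Chen, Yin, Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
- Karimireddy, Rebjock, Stich, Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- Kornowski, Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. JMLR, 2024.
- Lin, Zheng, Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.
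- Ma, Muthukrishnan, Sandler. Frugal streaming for estimating quantiles. In *Space-Efficient Data Structures, Streams, and Algorithms*, 2013.
- McShane. Extension of range of functions. Bull. AMS, 1934.
- Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, 1998.
- Seide, Fu, Droppo, Li, Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- Suresh, Yu, Kumar, McMahan. Distributed mean estimation with limited communication. ICML, 2017.
- Tao, Yu, Zhang. When and why SignSGD outperforms SGD. arXiv:2605.06615, 2026.
- Yu, Pan, Liu, Zou, Zhang. StoSignSGD: Unbiased structural stochasticity fixes SignSGD for training large language models. arXiv:2604.15416, 2026.
- Zhang, Lin, Jegelka, Sra, Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

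## A Additional Discussions on Related Work

**Subset sums.** Goemans showed that a geometrically decreasing sequence of signed subset sums of $R$ numbers has length $O(R\log R)$ (see Radzik, 1998). Goldmann showed that this is tight, using the Fourier method of Håstad (1994) (see Goemans et al., 2017). The leading term $\frac12R\log R$ is also known (see Hadzhi-Manich, 2023). Lemmas 1 and 2 adapt these scalar facts, and we do not claim their ideas. The concentration step in Lemma 2 follows the coin-weighing argument of Erdős & Rényi (1963).

**Comparison with Kornowski (2026).** Lemma 4 is a robust variant of Kornowski's chain. It shares his blocks, saturating ramps, progress-dependent gates and blockwise constant test direction. We replace his median by a running median like that of Ma et al. (2013).

The use of robust chains against randomized algorithms follows Carmon et al. (2020), and formula (4) is a McShane (1934) extension. The new part of the lower bound is the encoding that charges $\Omega(\Lambda_d)$ sign vectors for each link.

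## B Limitations and Future Work

The results are asymptotic, and the constants are far from practical. Theorem 3 counts sign vectors under the span constraint; it is not a bound on bits under arbitrary decoding. We do not determine the optimal budget in small dimension, or when $\epsilon\Delta\gg G^2\delta$.

## C Proof of Theorems

### C.1 Proof of Theorem 1

For $B>1$, a *band* is an interval $(B^{e-1},B^e]$ with $e\in\mathbb Z$.

**Lemma 1.** *Let $1\le m_0\le m$ be integers, let $J_0=|\{S\subseteq[m]:|S|\ge m_0\}|$, and put $\kappa=B2^{1-m_0}+1/(B-1)$. For any $J_0$ bands there is $\lambda\in\mathbb R^{2^m}$, with coordinates summing to zero, such that $\mathrm{dist}(y,V(\lambda))\le\kappa|y|$ whenever $|y|$ lies in one of these bands.*

*Proof.* List the sets $S$ with $|S|\ge m_0$ by nondecreasing size. Assign to them the right endpoints $\theta_S$ of the bands, in increasing order. Put $\theta_S=0$ for all other sets. Then

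$$\sum_{T\subsetneq S}\theta_T\le\frac{\theta_S}{B-1}.$$

For $z\in\{\pm1\}^m$, let $\chi_T(z)=\prod_{i\in T}z_i$ and $\lambda_z=2^{-m}\sum_T\theta_T\chi_T(z)$. These numbers sum to $\theta_\emptyset=0$.

Since $V(\lambda)$ is symmetric, we may take $y\in(\theta_S/B,\theta_S]$. Round $y/\theta_S$ down to a multiple $\mu$ of $2^{1-m_0}$. Then $\mu/2\le1/2$ is a multiple of $2^{-|S|}$. So there is a set $A\subseteq\{\chi_S=-1\}$ of density $\mu/2$ whose membership depends only on $(z_i)_{i\in S}$. For the sign pattern $a=1-2\cdot1_A$,

$$\langle a,\lambda\rangle=-2\sum_T\theta_T\,\mathbb E_z[1_A\chi_T].$$

The term $T=S$ equals $\mu\theta_S$. Terms with $T\not\subseteq S$ vanish, and each remaining term has absolute value at most $\mu\theta_T$. Hence

$$|\langle a,\lambda\rangle-y|\le2^{1-m_0}\theta_S+\frac{\mu\theta_S}{B-1}\le\kappa y.\qquad\square$$

**Upper bounds.** Choose

$$m=\lfloor\log\log d-2\log\log\log d\rfloor,\qquad m_0=\lceil m/2-m^{2/3}\rceil,\qquad B=2^{m_0}/m.$$

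Then $J_0=(1-o(1))2^m$, $2^m=o(\Lambda_d)$ and $2/m\le\kappa=o(1)$. Also $\log B=(\frac12-o(1))\log\log d$, so $J=(1+o(1))\Lambda_d$ bands cover $[\kappa/\sqrt d,1]$.

Split any $j$ bands into groups of at most $J_0$, and concatenate the vectors given by Lemma 1. An unused group contributes zero when all its signs are positive. We can thus represent $0$ exactly, and all $j$ bands to relative error $\kappa$, with

$$2^m\lceil j/J_0\rceil\le(1+o(1))j+o(\Lambda_d)$$

coefficients. By homogeneity, assume $\|x\|=1$.

For (a), the coordinates with magnitudes in the $J$ bands carry squared mass at least $1-\kappa^2$. Approximate those in the $j$ heaviest bands and set the others to zero. The squared error is at most $1-(j/J)(1-\kappa^2)^2$. Take $j=\lceil\omega J/(1-\kappa^2)^2\rceil$, which is at most $J$ for large $d$.

For (b), use all $J$ bands. For $x_i\ne0$, let $y_i\in V(\lambda)$ approximate $\mathrm{sign}(x_i)\max\{|x_i|,\kappa/\sqrt d\}$ to relative error $\kappa$. Set $Q(x)_i=y_i/(1-\kappa)$ with probability $(1-\kappa)x_i/y_i\in[0,1]$. In all other cases set $Q(x)_i=0$. This is unbiased, and

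$$\mathbb E\|Q(x)\|^2\le\frac{1+\kappa}{1-\kappa}\sum_i|x_i|\Big(|x_i|+\frac\kappa{\sqrt d}\Big)\le\frac{(1+\kappa)^2}{1-\kappa}.$$

**Lower bound.** We first bound the number of scales that $V(\lambda)$ can meet.

**Lemma 2.** *Let $\lambda\in\mathbb R^R$, and let $t\ge2$ and $j\ge1$ be integers. If $y_1,\dots,y_j\in V(\lambda)$ are positive and $y_i\ge ty_{i+1}$, then $t^j\le2\big(2t\sqrt{j\ln(4R)}\big)^R$.*

*Proof.* Write $y_i=\langle a_i,\lambda\rangle$. The sums $\sum_ic_iy_i$ with $c\in\{0,\dots,t-1\}^j$ are distinct, because $(t-1)\sum_{i'>i}y_{i'}<y_i$. So the integer vectors $\sum_ic_ia_i$ are distinct.

Choose $c$ uniformly. By Hoeffding's inequality, each coordinate of this vector deviates from its mean by more than $u=t\sqrt{j\ln(4R)/2}$ with probability at most $1/(2R)$. At least half of the $t^j$ vectors therefore lie in a cube containing at most $(2u+1)^R$ integer points. Finally, $2u+1\le2t\sqrt{j\ln(4R)}$. $\square$

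**Lemma 3.** *Fix $\beta\in(0,1)$ and let $P\to\infty$. For each integer $q\ge1$ there is a unit vector $v$ of dimension at most $qP$ such that*

$$\mathrm{dist}(v,\Sigma_{R,q})^2\ge1-\beta-o(1)\qquad\text{for all }R\le\beta\Lambda_P.$$

*The $o(1)$ term does not depend on $q$ or $R$.*

*Proof.* Put

$$h=\lceil\log\log P\rceil,\quad t=2^{\lceil\sqrt{\log\log P}\rceil},\quad\gamma=2ht,\quad L=\Big\lfloor\frac{\log(P/h)}{2\log\gamma}\Big\rfloor.$$

Then $L\log t=(\frac12-o(1))\log P$. For each level $\ell=0,\dots,L-1$, give $v$ exactly $qh\gamma^{2\ell}$ coordinates equal to $\alpha_\ell=\gamma^{-\ell}/\sqrt{qhL}$. Each level has squared mass $1/L$, and the dimension is at most $qh\gamma^{2L}\le qP$.

Suppose that all but $q$ coordinates of $z$ lie in $V(\lambda)$, where $\lambda\in\mathbb R^R$. Call level $\ell$ *hit* if $V(\lambda)$ meets $[\alpha_\ell/h,2\alpha_\ell]$. Values that hit different levels differ by a factor of at least $t$. By Lemma 2, the number $j\le L\le\log P$ of hit levels satisfies

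$$j\log t\le1+R(\tfrac12+o(1))\log\log P\le(\tfrac\beta2+o(1))\log P.$$

Thus $j/L\le\beta+o(1)$. In every other level, at least a fraction $1-1/h$ of the coordinates have error at least $(1-1/h)\alpha_\ell$. Hence $\|v-z\|^2\ge(1-1/h)^3(1-j/L)$. $\square$

Apply Lemma 3 with $P=d$, $q=1$ and any $\beta<\omega$, and pad $v$ with zeros. This gives $R^*(d,\omega)>\beta\Lambda_d$ for large $d$, which completes the proof of Theorem 1. $\blacksquare$

### C.2 Proof of Theorem 2

We use three published facts.

- The function $f_\rho$ is differentiable, with $\nabla f_\rho(x)=\mathbb E[\nabla f(x+\rho z;\xi)]$ and $|f_\rho-f|\le G\rho$ (Lin et al., 2022).
- The estimator (2) has mean $\nabla f_\rho(x)$ and second moment at most $16\sqrt{2\pi}\,dG^2$ (Lin et al., 2022, Lemma D.1).
- For $\nu\ge0$, $\|\nabla f(x)\|_{\nu+\rho}\le\|\nabla f_\rho(x)\|_\nu$ (Kornowski & Shamir, 2024, Lemma 4).

In both settings, $g$ is therefore unbiased with second moment at most $42G^2$. For large $d$, applying $Q$ preserves the mean and at most doubles the second moment. So $\mathbb E\|\hat g\|^2\le\hat G^2$.

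The rest is the argument of Cutkosky et al. (2023). Consider an epoch that moves from $h_0$ to $h_T$, with steps $w_t$ and estimates taken at $x_t$. The fundamental theorem of calculus and the regret bound of online gradient descent give

$$\begin{aligned}\mathbb E[f_\rho(h_T)-f_\rho(h_0)]=\mathbb E\sum_t\langle\hat g_t,w_t\rangle&\le D\hat G\sqrt T-D\,\mathbb E\Big\|\sum_t\hat g_t\Big\|\\&\le2D\hat G\sqrt T-D\,\mathbb E\Big\|\sum_t\nabla f_\rho(x_t)\Big\|.\end{aligned}$$

The last step holds because the errors $\hat g_t-\nabla f_\rho(x_t)$ are martingale differences. Each $x_t$ is within $DT=\delta/2$ of $h_0$, so the last norm is at least $T\|\nabla f(h_0)\|_\delta$. Summing over epochs and using $f_\rho(0)-\inf f_\rho\le2\Delta$ gives

$$\mathbb E\|\nabla f(x)\|_\delta\le\frac{4\Delta}{K\delta}+\frac{2\hat G}{\sqrt T}\le\epsilon.$$

Each of the $KT$ updates uses $O(\Lambda_d)$ sign vectors, and either one gradient or $2d$ function values. $\blacksquare$

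### C.3 Proof of Theorem 3

Let $k$ be a positive multiple of 8, and let $1\le K\le k\le d^{1/100}$. Put $M=Kk/8$ and $\tau=1/(100k^2)$. We construct a normalized instance and rescale it in Step 5.

**Step 1: A robust chain.** Write $y=(y^1,\dots,y^K)$ with $y^b\in\mathbb R^k$. Give coordinate $(b,i)$ the *rank*

$$(b-1)k/8+\min\{i,k/8\}\in[M].$$

Let $y^{\le j}$ be $y$ with all coordinates of rank above $j$ set to zero.

**Lemma 4.** *There is a function $H:\mathbb R^{Kk}\to\mathbb R$ with the following properties.*

1. *$H$ is $10$-Lipschitz, $H(0)=0$ and $|H|\le9K$.*
2. *$|H((1+t)y)-H(y)|\le20kt$ for all $y$ and all $t\ge0$.*
3. *For $j\in[M]$, if all coordinates of rank at least $j$ lie in $[-\tau,\tau]$, then $H(y)=H(y^{\le j})$.*
4. *If all coordinates of $\bar y$ of rank $M$ lie in $[-\tau,\tau]$, there is a unit vector $u$ such that $H(y+tu)-H(y)\ge t/(4\sqrt k)$ whenever $t\ge0$ and both $y$ and $y+tu$ are at distance less than $\sqrt k/24$ from $\bar y$.*

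*Proof.* Let $\sigma=\mathrm{clip}_{1+\tau}-\mathrm{clip}_\tau$. This ramp vanishes on $[-\tau,\tau]$, has slope 1 where $\tau<|t|<1+\tau$, and equals $\pm1$ beyond that range. Put $p_0=1$, and define

$$p_b=\frac1k\sum_i|\sigma(y^b_i)|,\qquad\psi_b=\big[\min\{8p_{b-1}-1,\ 3-8p_b\}\big]_+,\qquad\pi=\frac\psi{\max\{1,\|\psi\|\}}.$$

The map $y\mapsto p$ is $k^{-1/2}$-Lipschitz. Hence $\psi$, and its projection $\pi$ onto the unit ball, are $12k^{-1/2}$-Lipschitz.

For $z\in\mathbb R^k$, define $r(z)=r_1$ by the recursion

$$r_{k+1}=0,\qquad r_i=r_{i+1}+\mathrm{clip}_{2\tau}(z_i-r_{i+1}).$$

Here $r_i$ is the median of $z_i$ and $r_{i+1}\pm2\tau$. So $r$ is coordinatewise nondecreasing and 1-Lipschitz in $\ell_\infty$. Also $|r|\le2k\tau$, so the vector $(r(y^b))_b$ has norm at most $1/50$. Set

$$H(y)=\sum_b\pi_b(y)\,r(y^b)+\frac8k\sum_{b,i}\sigma(y^b_i).$$

*Property 1.* The Lipschitz constant is at most $1+12/50+8\sqrt{K/k}\le10$. The other two claims are immediate.

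*Property 2.* Applying $\mathrm{clip}_2$ to every coordinate leaves $H$ unchanged. Multiplying $y$ by $1+t$ moves each clipped coordinate by at most $2t$. So $H$ changes by at most $20t\sqrt{Kk}\le20kt$.

*Property 3.* Write $j=(b-1)k/8+i$ with $1\le i\le k/8$. Passing from $y$ to $y^{\le j}$ changes no value of $\sigma$, and hence does not change $\pi$. Blocks before $b$ are untouched. Since $p_{b'}<1/8$ for all $b'\ge b$, blocks after $b$ have weight zero.

In block $b$, coordinates $i,\dots,k$ lie in $[-\tau,\tau]$ before and after the change. Backward induction gives $r_i=y^b_i$ in both cases. Thus $r(y^b)$ is determined by $y^b_1,\dots,y^b_i$, which are untouched.

*Property 4.* We claim that for almost every $y$ and every $b$,

$$\pi_b(y)\langle\nabla r(y^b),\mathbf 1\rangle+\frac8k\sum_i\sigma'(y^b_i)\ge\pi_b(y).\tag{3}$$

Both terms on the left are nonnegative, so assume $\pi_b(y)>0$. Then $p_b<3/8$. Write $z=y^b$. Almost everywhere, no step of the recursion has $|z_i-r_{i+1}|=2\tau$, and there are two cases.

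- Some step is unclipped. Let $i$ be the least such index. Locally $r$ equals $z_i$ plus a constant, which gives (3).
- Every step is clipped. Then $r_{k+1},\dots,r_1$ is a walk from $0$ with steps $\pm2\tau$. At least $k/2$ steps increase its absolute value, and at each of them $|z_i|\ge|r_i|\ge2\tau$. Fewer than $3k/8$ coordinates have $|z_i|\ge1+\tau$. So at least $k/8$ have $\sigma'(z_i)=1$, and (3) follows from $\pi_b\le1$.

Now $p_K(\bar y)<1/8$. The first $b$ with $p_b(\bar y)\le1/4$ has $\psi_b(\bar y)\ge1$, so $\|\pi(\bar y)\|=1$. Define the unit vector $u$ by $u^b=\pi_b(\bar y)\mathbf 1/\sqrt k$. In the stated ball, $\|\pi(y)-\pi(\bar y)\|\le1/2$. By (3) and the product rule, almost everywhere in this ball

$$\langle\nabla H(y),u\rangle\ge\frac{\langle\pi(y),\pi(\bar y)\rangle}{\sqrt k}-\frac{12}{50\sqrt k}\ge\frac1{4\sqrt k}.$$

Integrate along almost every line parallel to $u$, and extend to all such lines by continuity. $\square$

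**Step 2: Encoding the variables.** Put

$$P=d^{1/20},\qquad R=\lfloor\Lambda_P/8\rfloor=\Omega(\Lambda_d),\qquad N=MR,\qquad q=52N.$$

Apply Lemma 3 with $\beta=1/2$ and with $2q$ in place of $q$. For large $d$, it gives a unit vector $v\in\mathbb R^\nu$ with

$$\nu\le2qP\le d^{0.08},\qquad\mathrm{dist}(v,\Sigma_{4R,2q})\ge1/2.$$

Define the decoder

$$\phi(z)=\inf\{t+2\|z-a-tv\|:\ t\in\mathbb R,\ a\in\Sigma_{2R,q}\}.\tag{4}$$

If $z\in\Sigma_{2R,q}$, then $z-a\in\Sigma_{4R,2q}$. This set is closed under scalar multiplication, so $\|z-a-tv\|\ge|t|/2$. It follows that $\phi$ *vanishes on* $\Sigma_{2R,q}$. Formula (4) now shows that $\phi$ is finite, 2-Lipschitz and positively homogeneous, and that

$$\phi(z+tv)=\phi(z)+t.$$

For each coordinate $\alpha$ of $y$ and each $l\in[\nu]$, reserve a cell of $\lceil\sqrt d\rceil$ coordinates of $\mathbb R^d$. The cells can be disjoint because $Kk\nu\le d^{0.1}$. From each cell choose one *hidden coordinate* $\iota(\alpha,l)$, uniformly and independently. Put

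$$x[\alpha]=(x_{\iota(\alpha,l)})_{l\in[\nu]},\qquad\Phi(x)_\alpha=\phi(x[\alpha]).$$

The map $\Phi$ is 2-Lipschitz and positively homogeneous. Let $W$ be the linear isometry with $(Wu)[\alpha]=u_\alpha v$ and zeros elsewhere. Then

$$\Phi(x+Wu)=\Phi(x)+u.\tag{5}$$

Let $Z=200k^2$, and let $\varphi$ be a smooth probability density supported in the ball of radius $\tau/4$ about $0$. The hard instance is

$$F(x)=\max\{H(\Phi(x)),\ \|x\|-2Z\},\qquad f=F*\varphi.$$

The function $f$ is $C^\infty$ and 20-Lipschitz, and $f(0)-\inf f\le10K$.

**Step 3: Stationarity requires reaching the last rank.**

**Lemma 5.** *Suppose that $\|\bar x\|>3Z$, or that $|\Phi(\bar x)_\alpha|\le\tau$ for all $\alpha$ of rank $M$. Then $\|\nabla f(\bar x)\|_{\sqrt k/100}\ge1/(24\sqrt k)$.*

*Proof.* It suffices to find a vector $e$ with $\|e\|\le3$ such that

$$\langle\nabla F(x),e\rangle\ge\frac1{8\sqrt k}\quad\text{for almost every }x\text{ with }\|x-\bar x\|<\frac{\sqrt k}{50}.\tag{6}$$

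Indeed, (6) passes to $\nabla f$ on the ball of radius $\sqrt k/100$, and then to convex combinations.

If $\|\bar x\|>Z$, every $x$ in the ball of (6) satisfies $\langle x/\|x\|,\bar x/\|\bar x\|\rangle\ge3/4$. If $\|\bar x\|>3Z$, then $F(x)=\|x\|-2Z$ on that ball, so $e=\bar x/\|\bar x\|$ works.

Otherwise, let $F_0=H\circ\Phi$, and take $u$ from Property 4 at $\bar y=\Phi(\bar x)$. By (5), $\langle\nabla F_0,Wu\rangle\ge1/(4\sqrt k)$ almost everywhere on the ball. If $\|\bar x\|\le Z$, then $F=F_0$ there, so $e=Wu$ works.

If $Z<\|\bar x\|\le3Z$, take $e=Wu+2\bar x/\|\bar x\|$. Almost everywhere, $\nabla F(x)$ equals $x/\|x\|$ or $\nabla F_0(x)$. The first has inner product at least $1/2$ with $e$. For the second, Property 2 and the homogeneity of $\Phi$ give $|\langle\nabla F_0(x),x\rangle|\le20k$. Hence $|\langle\nabla F_0(x),\bar x\rangle|\le21k$, and

$$\langle\nabla F_0(x),e\rangle\ge\frac1{4\sqrt k}-\frac{42k}Z\ge\frac1{8\sqrt k}.\qquad\square$$

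**Step 4: Each rank requires $R$ new sign vectors.** In the next lemma, $U$ stands for the span of the old vectors. The $R$ new sign vectors may depend on the hidden coordinates in any way.

**Lemma 6.** *Fix a subspace $U$ of dimension at most $2N$. With probability at least $1-1/d$ over the hidden coordinates, every $x\in U+\Sigma_R$ with $\|x\|\le3Z$ satisfies $\|\Phi(x)\|_\infty\le\tau/2$.*

*Proof.* Let $\zeta=\tau/(4\sqrt\nu)$. For $u\in U$ and $\lambda\in\mathbb R^R$, define

$$E(u,\lambda)=\{i\in[d]:\mathrm{dist}(u_i,V(\lambda))>\zeta\}.$$

This set is determined by the truth values of the inequalities $\pm(u_i-\langle a,\lambda\rangle)>\zeta$, for $i\in[d]$ and $a\in\{\pm1\}^R$. There are $2d\,2^R\le2d^2$ such inequalities. They are homogeneous and linear in $(u,\lambda,\zeta)$, which lies in a space of dimension at most $4N$. By the Sauer–Shelah lemma for halfspaces, there are at most

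$$(2d^2+1)^{4N}\le d^{12N}$$

possible sets $E(u,\lambda)$.

Any $q$ given coordinates are all hidden with probability at most $d^{-q/2}$. So a fixed set of size at most $d^{1/4}$ contains $q$ or more hidden coordinates with probability at most $d^{-q/4}=d^{-13N}$. By a union bound, with probability at least $1-1/d$, every set $E(u,\lambda)$ of size at most $d^{1/4}$ contains fewer than $q$ hidden coordinates. Assume this event.

Given $x$ as in the statement, choose $u\in U$ and $\lambda$ with $x_i-u_i\in V(\lambda)$ for all $i$. Let $E=E(u,\lambda)$. Since $V(\lambda)$ is symmetric, $|x_i|>\zeta$ for $i\in E$. Therefore, for large $d$,

$$|E|\le9Z^2/\zeta^2\le10^{11}k^8\nu\le d^{1/4}.$$

For $i\notin E$, the coordinate $x_i$ is within $\zeta$ of $V(\lambda)+V(\lambda)=V((\lambda,\lambda))$. So each $x[\alpha]$ is within $\zeta\sqrt\nu=\tau/4$ of $\Sigma_{2R,q}$. The 2-Lipschitz function $\phi$ vanishes on that set, which gives $|\phi(x[\alpha])|\le\tau/2$. $\square$

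Consider a method with budget less than $N$. By adding unused sign vectors, we may assume its budget is $N-1$. Fix its random seed.

For $j\in[M]$, define $F_j$ and $f_j$ as we defined $F$ and $f$, but with $\Phi(x)^{\le j}$ in place of $\Phi(x)$. These functions depend only on the hidden coordinates belonging to ranks at most $j$. Define an *auxiliary run* that answers queries using $f_j$ whenever the number $t$ of selected sign vectors satisfies $(j-1)R\le t<jR$. Call this period *phase $j$*.

In the auxiliary run, $U_{(j-1)R}$ is independent of the hidden coordinates belonging to ranks at least $j$. Condition on the other hidden coordinates, apply Lemma 6 to these ranks, and take a union bound over $j$. With probability at least $1-M/d$, the following holds for every $j\in[M]$:

$$x\in U_{(j-1)R}+\Sigma_R,\ \ \|x\|\le3Z\quad\Longrightarrow\quad|\Phi(x)_\alpha|\le\tau/2\ \text{ for all }\alpha\text{ of rank}\ge j.\tag{7}$$

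Assume (7), and let $x$ be a query in phase $j$. We claim that $F=F_j$ on the ball of radius $\tau/4$ about $x$. If $\|x\|\le3Z$, this follows from (7), the Lipschitz bound on $\Phi$, and Property 3. If $\|x\|>3Z$, both functions equal $\|\cdot\|-2Z$ there.

Hence $f$ and $f_j$ have the same value and derivatives at $x$. By induction over the queries, the auxiliary run coincides with the true run on $f$. Its output lies in $U_{(M-1)R}+\Sigma_R$, so (7) and Lemma 5 give

$$\|\nabla f(x_{\rm out})\|_{\sqrt k/100}\ge\frac1{24\sqrt k}.\tag{8}$$

Averaging over seeds, we obtain one choice of hidden coordinates for which (8) holds with probability at least $1-M/d\ge1-d^{-1/2}$.

**Step 5: Rescaling.** Let $k$ be the largest multiple of 8 not exceeding $(G/(1000\epsilon))^2$, and set

$$K=\min\Big\{k,\Big\lfloor\frac{\Delta\sqrt k}{50G\delta}\Big\rfloor\Big\},\qquad\ell=\frac{100\delta}{\sqrt k},\qquad\tilde f(x)=\frac{G\ell}{20}f(x/\ell).$$

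For small $c$ and large $C$, the hypotheses ensure that $k\ge8$, $K\ge1$, $k\le d^{1/100}$, and $d$ is large enough for the steps above. They also give $k=\Omega(G^2/\epsilon^2)$ and $K=\Omega(\Delta/(\delta\epsilon))$, with constants independent of $c$.

Definition 2 is invariant under this rescaling. The function $\tilde f$ is $G$-Lipschitz, and its initial gap is at most $50KG\delta/\sqrt k\le\Delta$. Inequality (8) becomes

$$\|\nabla\tilde f(x_{\rm out})\|_\delta\ge\frac G{480\sqrt k}>2\epsilon.$$

This applies to every budget below $N=KkR/8=\Omega(\Lambda_dG^2\Delta\epsilon^{-3}\delta^{-1})$. $\blacksquare$

### C.4 Proof of Theorem 4

Each worker's estimate has second moment at most $42G^2$. Averaging does not increase this bound, and each of the two compressions at most doubles it. So $\hat g$ is unbiased for $\nabla f_\rho$, with second moment at most $168G^2\le\hat G^2$. The argument of Appendix C.2 then applies unchanged.

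For the converse, take $f^i=f$ for all $i$. The workers and the server together form a single sign-based method whose budget is the number of broadcast sign vectors. Theorem 3 allows any number of queries, so it applies for every $n$. $\blacksquare$
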